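# Broyden's method with a max-type derivative-free line search can fail to converge

Claude

*Autonomous unpublished manuscript*

**Abstract** Tang, Zhou and Sun showed that the Broyden-like method remains globally convergent when the current residual in the Li–Fukushima line search is replaced by a larger, recursively averaged reference value. We show that this does not extend to the max rule of Grippo, Lampariello and Lucidi. Fix any dimension $n\ge4$, any memory $M\ge1$, any line search constants and any summable tolerances $\eta_k=o(1/k)$. We construct a $C^2$ diffeomorphism of $\mathbb R^n$, linear outside a compact set, on which Broyden's method, started at a suitable point with the exact Jacobian, is well defined and has residual norms tending to 1. More generally, let the reference value give a nonincreasing weight $\tau_k$ to the current residual and the remaining weight to the maximum. Such an example exists whenever $\sum\tau_k/k<\infty$. If $\sum\tau_k^M/k=\infty$, the method converges globally and superlinearly, provided the level set is bounded and the Jacobian is Lipschitz and nonsingular at accumulation points. The two conditions are complementary when $M=1$, and for every $M$ when the weight is constant.

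**Keywords** Nonlinear equation · Broyden-like method · Nonmonotone line search · Global convergence · Counterexample

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, we seek a solution of

$$F(x)=0. \tag{1.1}$$

The Broyden-like method (Broyden, 1965; Powell, 1970) takes steps $s^k=x^{k+1}-x^k=\lambda_kd^k$ along $d^k=-B_k^{-1}F(x^k)$ and sets

$$B_{k+1}=B_k+\theta_k\frac{(F(x^{k+1})-F(x^k)-B_ks^k)(s^k)^T}{\|s^k\|^2}. \tag{1.2}$$

The choice $\theta_k\equiv1$ is Broyden's method. Because $d^k$ may point uphill for $\|F\|$, a special line search is needed. Following the work of Griewank (1986), Li and Fukushima (2000) took the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that

$$\|F(x^k+\lambda d^k)\|\le(1+\eta_k)\Phi_k-\sigma\|\lambda d^k\|^2, \tag{1.3}$$

with $\Phi_k=\|F(x^k)\|$ and $\sum\eta_k<\infty$. They proved global and superlinear convergence. Burdakov and Kamandi (2018) extended their theorem to multipoint secant methods.

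Tang, Zhou and Sun (2022) enlarged $\Phi_k$. Their reference value gives a fixed weight $\tau>0$ to $\|F(x^k)\|$ and the weight $1-\tau$ to a recursively defined quantity. It satisfies

$$\|F(x^k)\|\le\Phi_k\le\xi\|F(x^k)\| \tag{1.4}$$

for a constant $\xi$, and it preserves both convergence properties. In their Remark 2 they suggest that other nonmonotone rules, which lack the upper bound in (1.4), may be unsuitable for proving superlinear convergence. This raises the question of how far $\Phi_k$ can be enlarged.

The natural candidate is the maximum of recent residuals (Grippo, Lampariello and Lucidi, 1986). La Cruz, Martínez and Raydan (2006) used it with summable tolerances in the spectral residual method. We study it in the weighted form used for minimization by Amini, Ahookhosh and Nosratipour (2014).

**Max-Type Derivative-Free Line Search (M-DFLS):** Given an integer $M\ge1$ and a nonincreasing sequence $\{\tau_k\}\subset[0,1]$, use (1.3) with

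$$\Phi_k:=\tau_k\|F(x^k)\|+(1-\tau_k)\max_{0\le i\le\min\{k,M\}}\|F(x^{k-i})\|. \tag{1.5}$$

Our main result is that the max rule destroys *global* convergence. Suppose that $n\ge4$, $k\eta_k\to0$ and $\sum\tau_k/k<\infty$, which includes the plain max rule $\tau_k\equiv0$. Then Broyden's method with $B_0=F'(x^0)$ can fail on a diffeomorphism for which $F'$, $(F')^{-1}$ and $F''$ are bounded on all of $\mathbb R^n$. One remembered residual is enough, and (1.4) holds along the failing sequence. Conversely, $\sum\tau_k^M/k=\infty$ gives global and Q-superlinear convergence under the usual hypotheses, stated in Assumption 1.

Prescribing an orbit and then interpolating a function is the approach of the counterexamples for BFGS on nonconvex functions by Dai (2013) and Mascarenhas (2014); see also Diao (2026). Those examples concern a different update and monotone line searches. In our example the same update converges on the same mapping once the memory is removed. We know of no earlier example of this kind.

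Section 2 states the algorithm and its descent properties. Section 3 proves the convergence results, by adapting arguments of Li and Fukushima and of Tang, Zhou and Sun. Section 4 constructs the counterexample, and Section 5 concludes.

## 2 Broyden-like method based on M-DFLS

Apart from $\Phi_k$, the algorithm is that of Tang, Zhou and Sun (2022). We write $F_k=F(x^k)$.

**Algorithm M-BLM**

**Step 0** Fix $\gamma,\rho,\delta,\sigma,\theta\in(0,1)$, the data $M,\{\tau_k\}$ of (1.5), and numbers $\eta_k>0$ with $\eta:=\sum\eta_k<\infty$. Take $x^0$ and a nonsingular $B_0$. Put $k=0$.

**Step 1** Stop if $F_k=0$. Otherwise put $d^k=-B_k^{-1}F_k$.

**Step 2** Put $\lambda_k=1$ if
$$\|F(x^k+d^k)\|\le\gamma\|F_k\|-\rho\|d^k\|^2. \tag{2.1}$$
Otherwise obtain $\lambda_k$ from M-DFLS.

**Step 3** Put $x^{k+1}=x^k+\lambda_kd^k$. Apply (1.2) with a $\theta_k\in[1-\theta,1+\theta]$ that makes $B_{k+1}$ nonsingular. Increase $k$ and return to Step 1.

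The line search terminates because $(1+\eta_k)\Phi_k>\|F_k\|$. We consider only runs that do not stop.

**Lemma 1** *All iterates lie in $L(x^0):=\{x:\|F(x)\|\le e^\eta\|F_0\|\}$, and*
$$\sum_k\tau_{k+M}^M\|s^k\|^2<\infty. \tag{2.2}$$

*Proof* Put $a_k=\|F_k\|/\prod_{i<k}(1+\eta_i)$, $\bar a_k=\max_{0\le i\le\min\{k,M\}}a_{k-i}$ and $c_0=e^{-\eta}\min\{\rho,\sigma\}$. Both cases of Step 2 give

$$a_{k+1}\le\tau_ka_k+(1-\tau_k)\bar a_k-c_0\|s^k\|^2. \tag{2.3}$$

So $\bar a_k$ is nonincreasing, which proves the first claim. Induction on $i\ge0$ gives $a_{k+1+i}\le\bar a_k-c_0\tau_{k+1}\cdots\tau_{k+i}\|s^k\|^2$. Hence $\bar a_{k+M+1}\le\bar a_k-c_0\tau_{k+M}^M\|s^k\|^2$, and summation gives (2.2). □

**Lemma 2** *If $L(x^0)$ is bounded, then $s^k\to0$ and $\|F_k\|$ converges.*

*Proof* We use the argument of Grippo, Lampariello and Lucidi (1986). Let $\bar a_k\to a^*$, and choose $l(k)\in[k-M,k]$ with $a_{l(k)}=\bar a_k$. If $a_{l(k)-i}\to a^*$, then (2.3) gives $s^{l(k)-i-1}\to0$. Uniform continuity of $F$ on $L(x^0)$ then gives $a_{l(k)-i-1}\to a^*$. So these limits hold for every fixed $i\ge0$. Every $k$ equals $l(k+M+1)-i-1$ for some $0\le i\le M$, and the lemma follows. □

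## 3 Global and local superlinear convergence

**Assumption 1** The set $L(x^0)$ is bounded, $F'$ is Lipschitz continuous on its convex hull, and $F'$ is nonsingular at each accumulation point of $\{x^k\}$.

In this section $C$ denotes positive constants, and

$$J_k=\int_0^1F'(x^k+ts^k)\,dt,\qquad u^k=\frac{s^k}{\|s^k\|},\qquad\zeta_k=\|(B_k-J_k)u^k\|.$$

### 3.1 Global convergence

**Theorem 1** *If Assumption 1 holds and $\sum_{k\ge1}\tau_k^M/k=\infty$, then $\{x^k\}$ converges to a solution of (1.1).*

*Proof* By (1.2), $\|B_{k+1}-J_k\|_F^2\le\|B_k-J_k\|_F^2-(1-\theta^2)\zeta_k^2$ in the Frobenius norm. Therefore
$$\Big(\|B_k-J_k\|_F^2+(1-\theta^2)\sum_{i<k}\zeta_i^2\Big)^{1/2}$$
increases in one iteration by at most $\|J_{k+1}-J_k\|_F\le C(\|s^k\|+\|s^{k+1}\|)$.

Suppose that $\liminf\zeta_k>0$. Then $\sum_{i=1}^k\|s^i\|\ge\sqrt k/C$ for large $k$. But monotonicity of $\tau_k$, Hardy's inequality and (2.2) give

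$$\sum_{k\ge1}\tau_{k+M}^M\Big(\frac1k\sum_{i=1}^k\|s^i\|\Big)^2\le4\sum_{k\ge1}\tau_{k+M}^M\|s^k\|^2<\infty,$$

contrary to the hypothesis.

So $\zeta_k\to0$ and $x^k\to x^*$ along some subsequence. Along it, $J_k\to F'(x^*)$ by Lemma 2. Since $\|J_kd^k+F_k\|=\zeta_k\|d^k\|$, we get $d^k\to-F'(x^*)^{-1}F(x^*)$.

If $F(x^*)\ne0$, then $s^k\to0$ forces $\lambda_k\to0$ along the subsequence. For $\lambda=\lambda_k/\delta$ we have $\|F(x^k+\lambda d^k)\|=(1-\lambda)\|F_k\|+o(\lambda)$. This larger step would eventually satisfy (1.3), a contradiction. Hence $F(x^*)=0$, and $\|F_k\|\to0$ by Lemma 2. Since $x^*$ is an isolated zero and $s^k\to0$, the whole sequence converges to $x^*$. □

### 3.2 Local superlinear convergence

**Theorem 2** *Suppose that $x^k\to x^*$, $F(x^*)=0$, $F'(x^*)$ is nonsingular and $F'$ is Lipschitz near $x^*$. Then the convergence is Q-superlinear.*

*Proof* Put $e_k=\|x^k-x^*\|$, $J=F'(x^*)$ and $\zeta_k^*=\|(B_k-J)u^k\|$. From (1.2),

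$$\|B_{k+1}-J\|_F^2\le\|B_k-J\|_F^2-(\zeta_k^*)^2+(\theta\zeta_k^*+2\|J_k-J\|)^2.$$

It follows that
$$\sum_{i<k}(\zeta_i^*)^2\le C+C\sum_{i\le k}e_i^2. \tag{3.1}$$

If $e_k$ and $\zeta_k^*$ are below a small constant, then $\|d^k\|\le Ce_k$ and $\|x^k+d^k-x^*\|\le C(\zeta_k^*+e_k)e_k$. In that case (2.1) holds and $e_{k+1}\le e_k/2$. Let $\mathcal B$ be the set of all other indices. By (3.1) and geometric summation,

$$\#\{i\in\mathcal B:i<k\}\le C+C\sum_{i\in\mathcal B,\ i<k}e_{i+1}^2.$$

Since $e_i\to0$, the set $\mathcal B$ is finite. Thus $\sum e_i^2<\infty$, so $\zeta_k^*\to0$ by (3.1), and $e_{k+1}=o(e_k)$. □

This proof uses no upper bound on $\Phi_k$, so the max rule does not harm the local rate.

## 4 Failure of global convergence

**Theorem 3** *Let $n\ge4$ and $M\ge1$. Fix any parameters of Algorithm M-BLM with $k\eta_k\to0$ and $\sum_{k\ge1}\tau_k/k<\infty$. There are a $C^2$ diffeomorphism $F$ of $\mathbb R^n$, linear outside a compact set, and a point $x^0$ with the following property. For $B_0=F'(x^0)$ and $\theta_k\equiv1$, every $B_k$ is nonsingular, $\|F(x^k)\|\to1$, and the accumulation points of $\{x^k\}$ form a closed curve.*

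Every nonincreasing summable sequence $\{\eta_k\}$ satisfies $k\eta_k\to0$. The mapping in Theorem 3 satisfies Assumption 1 for every starting point. Theorems 1 and 3 therefore give the following.

**Corollary 1** *Let $n\ge4$ and $k\eta_k\to0$. Suppose that $M=1$ or that $\tau_k$ is constant. Then every run of Algorithm M-BLM satisfying Assumption 1 converges to a solution if and only if $\sum_{k\ge1}\tau_k/k=\infty$.*

It suffices to prove Theorem 3 for $n=4$, since we can append identity components and start them at zero. We identify $\mathbb R^2$ with $\mathbb C$ and write $x=(\tilde x,x_4)$. The fourth unit vector is $\mathbf e$.

The iterates will wind around a closed curve in $\mathbb R^3$, with $\|F\|$ almost equal to the height $x_4$. A long step descends by the amount that (1.3) demands. A much shorter step then climbs almost all the way back, as the max rule allows. The winding makes the first two rows of $B_k$ grow, which keeps the search directions close to the curve. We construct the first two components of $F$ in Sections 4.1–4.3 and the last two in Section 4.4.

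### 4.1 A curve and a model mapping

**Lemma 3** *There is a smooth unknotted closed curve $\Gamma:\mathbb R/\mathbb Z\to\mathbb R^3$, parametrized by arclength, whose curvature and torsion are positive and have period $1/4$, and whose total torsion is $2\pi$.*

*Proof* For $a>0$ consider
$$\Gamma_a(u)=\big(e^{iu}+\tfrac12e^{-3iu},\,-a\sin4u\big).$$
The shift $u\mapsto u+\pi/2$ rotates this curve through a right angle.

For $0<d\le\pi/2$, the planar projections at $u_0\pm d$ agree exactly when $e^{4iu_0}=\frac32-2\sin^2d$. This means $u_0\in\frac\pi2\mathbb Z$ and $d=\pi/6$. These four crossings are transversal, and the two heights differ at each. Each closes a loop carrying no other crossing. So $\Gamma_a$ is embedded and unknotted.

Direct computation gives
$$\det(\Gamma_a',\Gamma_a'',\Gamma_a''')=a(192-129\cos4u+36\cos^24u)>0.$$
The third component of $\Gamma_a'\times\Gamma_a''$ is $3\cos4u-\frac{23}4<0$. Up to a constant factor of modulus one, its planar component is $aU(u)$, where
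$$U(u)=e^{iu}\big(6e^{4iu}-21-10e^{-4iu}+3e^{-8iu}\big).$$

The total torsion is the length of the curve traced by the unit binormal. It tends to $0$ as $a\to0$, and to the total variation of $\arg U$ as $a\to\infty$. Since $21>6+10+3$, the function $U$ has no zero and has winding number one. Also $(\arg U)'(0)=-9/11<0$, so this variation exceeds $2\pi$. Some $a$ therefore gives total torsion $2\pi$. Rescale that curve to length one. □

Let $T,\mathbf n,\mathbf b$ be the Frenet frame of $\Gamma$, and let $\phi(t)$ be the integral of the torsion over $[0,t]$. Thus $\phi(t+\frac14)=\phi(t)+\frac\pi2$. Define the parallel frame $N=(N_1,N_2)$ (Bishop, 1975) by $N_1+iN_2=-ie^{i\phi}(\mathbf n+i\mathbf b)$. It has period one, and

$$T'=N\kappa,\qquad N'=-T\kappa^T,\qquad\kappa=-i|\kappa|e^{i\phi}, \tag{4.1}$$

where $|\kappa|$ is the curvature. We regard $T,N_1,N_2$ as vectors in $\mathbb R^4$.

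Since $\Gamma$ is unknotted, there is a smooth embedding $\Psi:\mathbb R^3\to S^3\subset\mathbb C\times\mathbb R^2$ with $\Psi(\Gamma(t))=(e^{i\phi(t)},0)$. Then $x\mapsto x_4\Psi(\tilde x)$ embeds the half-space $x_4>0$. Put

$$Q=\big\{x:\|\tilde x\|\le\max\|\Gamma\|+1+\sqrt{2/\sigma},\ \ \tfrac12\le x_4\le2\big\}.$$

Every smooth embedding of a closed ball of $\mathbb R^4$ into $\mathbb R^4$ extends to a diffeomorphism that is the identity or a reflection outside a compact set (Palais, 1960). Apply this to a ball in the half-space that contains $Q$. We obtain a diffeomorphism $F_*=(f_*,g_*)$ such that, on $Q$,

$$\|F_*(x)\|=x_4,\qquad F_*(\Gamma(t),x_4)=(x_4e^{i\phi(t)},0). \tag{4.2}$$

**Constants.** Choose $w_1,w_2$ with $0<w_1<\frac14|\kappa|\phi'<w_2$ everywhere. Put

$$h_1=\min\frac{\phi'}{|\kappa|w_2},\qquad h_2=\max\frac{4\phi'}{|\kappa|w_1},\qquad K=\frac{4h_2}{\delta h_1}.$$

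Choose $E\ge\max\phi'$ such that
$$\frac E{4h_2}\ge\frac{K^2+1}{\delta^2h_1}+2. \tag{4.3}$$

Let $\mathcal I=[0,1/(4E^2)]+\frac14\mathbb Z$, so that $\mathcal I\cap[0,1]$ has length $E^{-2}$. Choose a smooth positive function $\chi$ of period $1/4$ with $\int_0^1\chi=1$ and $\int_{\mathcal I\cap[0,1]}\chi\ge\frac12$. Put $\vartheta=\chi/(2\phi')$, and take a smooth $\tilde\vartheta$ on $\mathbb R^3$ with $\tilde\vartheta\circ\Gamma=\vartheta$.

**Heights.** Let $\varphi$ be a smooth probability density supported in $[\frac12,1]$. For $t\ge2$ put

$$\omega(t)=\frac1{\log^2t}+\frac{2h_2}{\sqrt\delta}\int\tau_{\lfloor tu\rfloor}\varphi(u)\,du,\qquad r(t)=1+\int_t^\infty\frac{\omega(u)}u\,du.$$

The last integral is finite because $\sum\tau_k/k<\infty$. The function $\omega$ is smooth and decreases to zero, $t\omega'(t)$ is bounded, and

$$\omega(t)\ge\log^{-2}t+2h_2\tau_{\lfloor t\rfloor}/\sqrt\delta. \tag{4.4}$$

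**Convention.** The construction starts at a large time $t_0$, chosen last. The constants in $O(\cdot)$ and $\asymp$ depend only on the data fixed independently of $t_0$. The symbol $o(1)$ denotes a quantity that tends to zero as $t_0\to\infty$, uniformly for $t\ge t_0$. We write $a\sim b$ for $a=b(1+o(1))$, and put $\varepsilon=t^{-1/4}$.

**A small rotation.** Call a smooth function $\alpha$ on $(0,\infty)$ *admissible* if it vanishes on $(0,t_0]$ and $t|\alpha'|+t^2|\alpha''|\le t^{-1/6}$. All estimates below are uniform in such $\alpha$. Fix a smooth nondecreasing function $\iota$ equal to $0$ on $(0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define

$$\Lambda(\tilde x,r(t))=\alpha(t)+\iota(t/t_0)\,t^{-1/8}\tilde\vartheta(\tilde x)\qquad(t\ge t_0/4).$$

Extend $\Lambda$ by $0$ at greater heights and by $\alpha(\infty)$ for $x_4\le1$. Since $\partial/\partial x_4=-(t/\omega)\,\partial/\partial t$, the derivatives of $\Lambda-\alpha(\infty)$ up to order two are $O(t^{-1/8}\log^6t)$ on bounded sets. So $\Lambda$ is $C^2$, also across $x_4=1$.

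Multiply $\Lambda$ by a fixed compactly supported cutoff equal to one on $Q$. Its $C^2$ norm is then $o(1)$. Put
$$f=e^{i\Lambda}f_*.$$
The value $\bar f$ of $f$ at $(\Gamma(t),r(t))$, and its derivative $c$ there in the direction $T(t)$, are

$$\bar f=r\,e^{i(\phi+\alpha+t^{-1/8}\vartheta)},\qquad c=i(\phi'+t^{-1/8}\vartheta')\bar f. \tag{4.5}$$

In particular, $c\perp\bar f$ and $c=i\phi'e^{i\phi}+o(1)$.

### 4.2 A long step and a short step

A *state* consists of a time $t\ge t_0$, a current point $X$, a target $P\in\{\Gamma(t)\}\times\mathbb R$, and a $2\times4$ matrix $A$ with $A(P-X)=0$. The matrix $A$ will be the upper half of $B_k$. With the frame at time $t$, write

$$[\nu,z]=T+N\nu+z\mathbf e,\qquad W=AN,\qquad v=A\mathbf e.$$

As a real-linear map of $\mathbb C$, $W$ has the form $\zeta\mapsto p\zeta+q\overline\zeta$. Write $p=we^{i\psi}$. We require

$$w_1t\le w\le w_2t,\quad|q|\le t^{4/5},\quad|\psi-\alpha(t)|\le t^{-1/6},\quad|v|\le t^{1/2}. \tag{R1}$$

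Define real numbers $H$ and $m$ by
$$2c+m\bar f+HW\kappa=0. \tag{4.6}$$
Dividing by $\bar f$ and using (4.1), (4.5) and (R1), we get
$$m+2i(\phi'+o(1))=iH|\kappa|wr^{-1}e^{-it^{-1/8}\vartheta}\big(1+O(t^{-1/6})\big).$$
This is a uniformly nonsingular linear system for $(tH,m)$, and it gives
$$h_1\le tH\le h_2,\qquad m\sim\chi(t)\,t^{-1/8}. \tag{4.7}$$

Put $D=\sigma H^2/\sqrt\delta$. Write $P-X=\ell[\nu,z]$ and $X_4=r(t^-)$. The state is *regular* if (R1) holds and

$$\Delta:=\Big|\frac\nu H+\frac\kappa2\Big|\le t^{-1/5},\qquad\frac\ell H,\ \frac{t-t^-}H,\ \frac{X_4-P_4}D\in[1-t^{-1/7},1+t^{-1/7}]. \tag{R2}$$

The steepness of the short step is governed by the gain

$$G=\begin{cases}E&\text{if }t\in\mathcal I,\\K&\text{if }t\notin\mathcal I\text{ and }\langle v,ie^{i\phi}\rangle<0,\\1&\text{otherwise.}\end{cases} \tag{4.8}$$

**Lemma 4** *Let $\alpha$ be admissible, let $(t,X,P,A)$ be regular, and put $\varepsilon'=\varepsilon+\Delta$. There are a point $Y$, a state $(t^+,X^+,P^+,A^+)$ and positive integer powers $\lambda',\lambda''$ of $\delta$ with the following properties.*

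*(i) We have $A(Y-X)=-\lambda'f(X)$ and $A'(X^+-Y)=-\lambda''f(Y)$. Here $A'$ and $A^+$ are the successive Broyden updates of $A$ for $f$ along these two steps.*

*(ii) Write $Y-X=\ell_1u_1$ and $X^+-Y=\ell_2u_2$, where $u_l=[\nu_l,z_l]$, and put $\mu=\lambda''/\ell_2$. Then*
$$\ell_1\sim H,\quad X_4-Y_4\sim D,\quad|\nu_1|+|z_1|=O(1/t),\quad\lambda'\le t^{-10},\quad\|Y-P\|=O(\varepsilon'/t),$$
$$\ell_2\asymp t^{-5/4},\quad X_4^+-Y_4\sim D,\quad\nu_2=O(t^{-9/8}),\quad\mu\sim m,\quad G-o(1)\le t^{3/4}z_2\le G/\delta+o(1).$$

*(iii) The new state satisfies (R2), with $X_4^+=r(t)$ and $\Delta^+=O(\varepsilon)$. Moreover,*
$$t^+-t=H(1+O(\varepsilon')),\quad W^+=W+c(W^{-1}c)^T+O(\varepsilon'/t),\quad v^+=v+z_2(c+o(1)).$$

*The construction uses $\alpha$ only on $(0,t+1]$.*

*Proof* Choose the powers of $\delta$ so that
$$\delta t^{-10}<\lambda'\le t^{-10},\qquad G\le t^{3/4}Dm/\lambda''<G/\delta.$$
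We define both steps continuously in terms of two unknowns $a,\mu$ in the square $|a|,|\mu-m|\le t^{-1/6}$.

*The long step.* Put
$$Y=P+aH[\nu,z]-\lambda'NW^{-1}f(X).$$
The first equation in (i) and the first line of (ii) hold, and $\nu_1=\nu+O(t^{-10})$. Since $f$ is bounded in $C^2$ on $Q$,
$$A'u_1=c+O(1/t),\qquad A'=A+(c+O(1/t))u_1^T.$$

*The short step.* Put $\ell_2=\lambda''/\mu$ and $z_2=(r(t)-Y_4)/\ell_2$. We have
$$r(t^-)-r(t)\sim H\omega(t)/t=o(D), \tag{4.9}$$
so $r(t)-Y_4\sim D$. This gives the bounds on $\ell_2$ and $z_2$.

The matrix $A'N=W+O(1/t)$ is invertible, so $A'u_2=-\mu f(Y)$ determines $\nu_2$. This defines $X^+$ and gives the second equation in (i). Subtract the formula for $A'u_1$ and use $|v|z_2=O(\varepsilon)$. We obtain
$$\nu_2=\nu_1-W^{-1}(c+\mu\bar f)+O(\varepsilon/t). \tag{4.10}$$
The second update satisfies
$$A^+u_2=c+O(t^{-3/4}),\qquad A^+=A'+\big(c+\mu\bar f+O(t^{-3/4})\big)u_2^T.$$
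The two update formulas give the assertion about $v^+$.

*The next target.* Put
$$t^+=t+(1+2a)H,\qquad P^+=(\Gamma(t^+),r(t)-D).$$
By Taylor's formula, the $T$-component of $P^+-X^+$ is $H(1+a+O(\varepsilon))$. Its $N$-component is
$$\tfrac12H^2(1+2a)^2\kappa-aH\nu+O(\varepsilon/t^2)=\tfrac12H^2(1+5a)\kappa+O(\varepsilon/t^2),$$
because $a^2+|a|\Delta=O(\varepsilon)$. So $P^+-X^+$ is parallel to $u_3=[\nu_3,z_3]$, where $z_3=O(1/t)$ and
$$\nu_3=\tfrac12H(1+4a)\kappa+O(\varepsilon/t). \tag{4.11}$$

From (4.10), (4.11) and (4.6),
$$A^+u_3=2c+\mu\bar f+W(\nu_3-\nu_1)+O(\varepsilon)=(\mu-m)\bar f-4ac+O(\varepsilon').$$
Here $c\perp\bar f$ and $\varepsilon'=o(t^{-1/6})$. Brouwer's fixed point theorem therefore gives a point of the square at which $A^+u_3=0$. Fix such a point. It defines a new state, and it satisfies $|a|+|\mu-m|=O(\varepsilon')$.

*The new state.* By (4.6) and (4.10), up to errors $O(\varepsilon'/t)$,
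$$\nu_1=W^{-1}\big(c+\tfrac m2\bar f\big),\qquad\nu_2=-\tfrac m2W^{-1}\bar f,\qquad\nu_3=\tfrac12H\kappa.$$
In particular $\nu_2=O(t^{-9/8})$. Since $m^2=O(\varepsilon)$,
$$A^+N=W+c\nu_1^T+(c+m\bar f)\nu_2^T+O(\varepsilon'/t)=W+c(W^{-1}c)^T+O(\varepsilon'/t).$$

With $h=t^+-t$, (4.1) gives
$$N(t^+)=N-hT(\kappa+O(h))^T-\tfrac12h^2N\kappa\kappa^T+O(h^3).$$
Also $A^+T=-W\nu_3+O(\varepsilon)$, because $A^+u_3=0$. After multiplication by $A^+$, the two middle terms thus cancel up to $O(\varepsilon'/t)$. This proves the formula for $W^+$.

It follows from (4.6) that $H^+=H(1+O(1/t))$. In the frame at $t^+$, the normal slope of $P^+-X^+$ is
$$\nu_3-(1+2a)H\kappa+O(t^{-2})=-\tfrac12H\kappa+O(\varepsilon/t).$$
Hence $\Delta^+=O(\varepsilon)$. The three ratios in (R2) are $1+O(t^{-1/6})$. Finally, all heights used exceed $r(t)-2D>r(t+1)$. □

### 4.3 An infinite sequence of steps

**Lemma 5** *For large $t_0$ there are an admissible $\alpha$ and regular states $(t_j,X_j,P_j,A_j)$, $j\ge0$, each obtained from its predecessor by Lemma 4. They satisfy $\Delta=O(\varepsilon)$ and $t_j^2\asymp t_0^2+j$.*

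*Proof* Start with $\alpha=0$, $W=w_1t_0I$, $\psi=0$ and $v=0$. This determines $H$ and $D$. Choose $X_0,P_0$ so that $\Delta=0$ and the three ratios in (R2) equal one. The equation $A_0(P_0-X_0)=0$ then determines $A_0$.

We build $\alpha$ together with the states. Let $\psi_{(l)}$ be the value of $\psi$ at the first state with $t_j\ge2^lt_0$. When that state is reached, for $l\ge1$, add to $\alpha$ the function
$$(\psi_{(l)}-\psi_{(l-1)})\,\iota\big(t/(2^{l+3}t_0)\big). \tag{4.12}$$
It vanishes for $t\le2^{l+1}t_0$, so it changes nothing already constructed.

Suppose that all states so far are regular. Lemma 4 gives (R2) for the next state, and shows that $\varepsilon'=O(\varepsilon)$ throughout, with one constant. It remains to check (R1) and admissibility. A *lap* will mean the set of states with $t_j\in[t_0+l,t_0+l+1)$ for an integer $l$.

*The bounds on $w$ and $\psi$.* By (4.6) and $c\perp\bar f$,
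$$H|\kappa|=2|W^{-1}c|\big(1+O(m^2+m|q|/w)\big)=2|W^{-1}c|(1+O(\varepsilon)).$$
The vector $W^{-1}c$ is a positive multiple of $\overline pc-q\overline c$. Put $\Omega=e^{-i\psi}c^2/|c|^2$, and let $\Pi$ be the orthogonal projection onto the line $\mathbb R\,i\Omega$. The formula for $W^+$ becomes

$$p^+-p=\tfrac14H|\kappa||c|\,e^{i\psi}\big(1+O(t^{-1/5})\big), \tag{4.13}$$
$$q^+-q=\tfrac14H|\kappa||c|\,(\Omega-\Pi q/w)+O(\varepsilon/t). \tag{4.14}$$

By (4.13), $(w^+-w)/(t^+-t)=\frac14|\kappa|\phi'+o(1)\in(w_1,w_2)$. This preserves the bounds on $w$.

Also $\psi^+-\psi=O((t^+-t)t^{-6/5})$, so $\psi$ varies by $O(t^{-1/5})$ between the times $t/8$ and $t$. Hence (4.12) gives
$$t|\alpha'|+t^2|\alpha''|+|\psi-\alpha(t)|=O(t^{-1/5}).$$
Thus $\alpha$ remains admissible and the bound on $\psi$ is preserved.

*The bound on $q$.* During a lap, $r$, $\alpha$, $\psi$ and $t^{-1/8}$ vary by $O(1/t)$. If they are frozen, (4.5) shows that $|\kappa||c|\Omega$ changes sign under $t\mapsto t+\frac14$. Comparison with an integral gives $\sum H|\kappa||c|\Omega=O(\varepsilon)$ over a lap.

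By (4.14), $q$ varies by $O(1)$ within a lap. A complete lap therefore maps $q$ to $(I-S)q+O(\varepsilon)$, where $S$ is symmetric positive semidefinite with norm $O(1/t)$. So each lap increases $|q|$ by at most $O(t^{-1/4})$. Thus $|q|=O(t^{3/4})$, which is less than $t^{4/5}$.

*The bound on $v$.* Within a lap, $v$ varies by $O(t^{1/4})$. Suppose that $|v|\ge t^{1/3}$ at the start of a lap. Then $v/|v|$ varies by $o(1)$ during the lap, and
$$|v^+|-|v|=z_2\big(\phi'\langle v/|v|,ie^{i\phi}\rangle+o(1)\big).$$
For a fixed unit vector $u$, the positive and negative parts of $\phi'\langle u,ie^{i\phi}\rangle$ each have integral 2 over a period. By (4.7) and (4.8), the lap changes $|v|$ by at most
$$t^{1/4}\Big(\frac{2+E^{-1}\max\phi'}{\delta h_1}-\frac{K(2-E^{-2}\max\phi')}{h_2}+o(1)\Big)<0.$$
Hence $|v|\le2t^{1/3}$ throughout.

This completes the induction. Finally, $t_{j+1}^2-t_j^2\asymp1$ by (4.7). □

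Put $k_0=\lceil t_0^2\rceil$ and define
$$x^{k_0+2j}=X_j,\qquad x^{k_0+2j+1}=Y_j.$$
Let $\lambda_k$, $k\ge k_0$, be the corresponding numbers $\lambda',\lambda''$. For these two indices $k$, the letter $t$ will mean $t_j$. Then $t^2=O(k)$, and so $k\ge t$.

### 4.4 The remaining two components

A row $b^k$ of $B_k$ and the corresponding component $g^k$ of $F(x^k)$ must satisfy, for $k\ge k_0$,

$$b^k\cdot s^k=-\lambda_kg^k,\qquad b^{k+1}-b^k\in\mathbb Rs^k,\qquad b^{k+1}\cdot s^k=g^{k+1}-g^k. \tag{4.15}$$

This linear recursion can be solved uniquely backwards. It can also be solved uniquely forwards, since $s^k\cdot s^{k+1}+\lambda_{k+1}\|s^k\|^2>0$. As $\lambda_k>0$, evaluation of $b^k$ is an isomorphism from the solution space onto $\mathbb R^4$, for each $k$. Lemma 5 supplies two solutions, which we call the upper rows.

**Lemma 6** *There are two solutions of (4.15) that form a basis together with the upper rows and satisfy $|g^k|\le t^{-10}$ for all $k\ge k_0$.*

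*Proof* At each state, *reduce* a solution by subtracting the combination of upper rows that makes $b^TN=0$. Let $(b,g)$ be the reduced pair, and put
$$\beta=b\cdot\mathbf e,\qquad R=t^{-3/4}|\beta|+t^{-1/8}|g|.$$
The first equation in (4.15) gives $b\cdot T=-\beta z_1+O(t^{-9}|g|)=o(R)$.

Let $u_1^+$ be the vector $u_1$ of the next state. Then $b\cdot u_1$ and $b\cdot u_1^+$ are $o(R)$, while $b\cdot u_2=\beta z_2+o(R)$. All inner products among $u_1,u_2,u_1^+$ are $1+o(1)$.

The two updates add $\xi_1u_1$ and $\xi_2u_2$ to $b$. The first equation in (4.15), at $Y$ and then at $X^+$, gives
$$\xi_1=-(z_2\beta+\mu g)+o(R),\qquad\xi_2=-\xi_1+o(R).$$
The components of the resulting vector along $N(t^+)$ are $O(R/t)$. The next reduction therefore has coefficients $O(R/t^2)$. Using $|v|\le t^{1/2}$ and $\ell_2=o(H)$, we obtain

$$\beta^+=\beta+z_2\big(z_2\beta+\mu g+o(R)\big),\qquad g^+=g-H\big(z_2\beta+\mu g+o(R)\big).$$

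Put $Z=-t^{5/8}g/\beta$ and $\hat z=t^{3/4}z_2$. While $\beta>0$ and $Z$ stays in a fixed bounded interval, these equations give

$$Z^+-Z=Ht^{-1/8}(\hat z-\chi Z+o(1)), \tag{4.16}$$
$$\log(\beta^+/\beta)=t^{-3/2}(\hat z^2-\hat z\chi Z+o(1)). \tag{4.17}$$

By (4.8), sums over a lap satisfy, up to $o(1)$,
$$1\le\sum H\hat z\le\frac{K+1}\delta,\qquad\sum H\chi=1,\qquad\sum H\hat z^2\le\frac{K^2+1}{\delta^2},\qquad\sum H\hat z\chi\ge\frac E2.$$

Suppose that a lap starts with $\beta>0$ and $Z\in[\frac12,2(K+1)/\delta]$. By (4.16), $Z$ varies by $o(1)$ during the lap and ends at
$$Z+t^{-1/8}\Big(\sum H\hat z-Z+o(1)\Big).$$
This value lies in the same interval. By (4.17), (4.7) and (4.3), the lap changes $\log\beta$ by at most
$$t^{-1/2}\Big(\frac{K^2+1}{\delta^2h_1}-\frac E{4h_2}+o(1)\Big)\le-t^{-1/2}.$$

Take the two solutions that start in reduced form with $\beta=1$ and with $Z=\frac12$ and $Z=1$, respectively. They are independent modulo the upper rows. Their reduced pairs decay faster than every power of $t$, and so do the coefficients of the successive reductions. These coefficients are therefore summable.

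Subtract from each solution its limiting combination of upper rows. The upper rows are $O(t)$, so the resulting solutions decay faster than every power of $t$. Multiplying them by a small nonzero constant gives the stated bound. □

Stack the four solutions. We obtain nonsingular matrices $B_k$ and vectors $(f(x^k),g^k)$, where now $g^k\in\mathbb R^2$. For these residual vectors, (1.2) holds with $\theta_k=1$, and $s^k=\lambda_kd^k$. By changing the sign of the last solution if necessary, we arrange that $\det B_{k_0}$ and $\det F_*'$ have the same sign.

### 4.5 Proof of Theorem 3

**Interpolation.** By (4.2), $g_*(P_j)=0$ and $g_*'(P_j)T=g_*'(P_j)\mathbf e=0$. The segment $[Y_j,X_{j+1}]$ lies within $O(t^{-5/4})$ of $P_j$, and $\nu_2=O(t^{-9/8})$. So the derivative of $g_*$ along this segment is $O(t^{-9/8})$. The formula for $Y$, with $a=O(\varepsilon)$, gives $g_*(Y_j)=O(t^{-9/4})$.

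Hence there is an affine map $L_j$ that takes the required corrections $g^k-g_*(x^k)$ at $Y_j$ and $X_{j+1}$, with
$$L_j(Y_j)=O(t^{-9/4}),\qquad L_j'=O(t^{-9/8}).$$
Multiply $L_j$ by a rescaled fixed cutoff, supported in the ball of radius $t^{-17/16}$ about $Y_j$ and equal to one on the ball of half that radius. The product has $C^2$ norm $O(t^{-1/16})$. Treat $X_0$ in the same way, using a constant map; here $g_*(X_0)=O(t_0^{-3})$.

These balls are disjoint. Indeed, consider two times $t<t'$. If $t'-t\le\frac12$, the horizontal distance of the centers is at least a constant times $1/t$. Otherwise, by (4.4), their vertical distance is at least a constant times $1/(t\log^2t)$.

The sum $\Sigma$ of the corrections therefore converges in $C^2$ and has norm $o(1)$. Put
$$\hat F=(f,g_*+\Sigma).$$
It takes the prescribed values at all $x^k$, $k\ge k_0$. It is a compactly supported $C^2$-small perturbation of $F_*$, and hence a diffeomorphism for large $t_0$.

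**The line search.** Suppose that the residual norms before iteration $k_0$ are at most $\|\hat F(X_0)\|+t_0^{-3}$. This will be arranged below. We check that Step 2 returns $\lambda_k$ for every $k\ge k_0$. Let $X,Y,X^+$ be the points of the current pair of steps.

Test (2.1) fails, because $1/\|d^k\|=O(t^{-1/8})$ makes its right-hand side negative.

On $Q$ we have $\|(f,g_*)\|=x_4$. So $\|\hat F(x)\|-x_4$ has $C^2$ norm $o(1)$ there. At $x^k$ its value is $O(t^{-9/4})$ and its gradient is $O(t^{-9/8})$. Since $D\asymp t^{-2}$, Taylor's formula gives

$$\|\hat F(x^k+s)\|=x_4^k+s_4+o(D)+o(\|s\|^2)\qquad(x^k+s\in Q). \tag{4.18}$$

The memory $M$ is fixed, and $\eta_k=o(1/k)=o(D)$. By (4.9), both steps therefore satisfy
$$(1+\eta_k)\Phi_k\le X_4+o(D)<2. \tag{4.19}$$

The trial steps that precede $s^k$ have the form $s=\varsigma s^k$ with $\varsigma\ge1/\delta$. Those with $\sigma\|s\|^2>2$ are rejected by (4.19), whatever the function value. The others end in $Q$, since their vertical slopes are $O(t^{-3/4})$.

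*Long step.* Here $s_4^k\sim-D$ and $\sigma\|s^k\|^2\sim\sqrt\delta D$. By (4.18), $s^k$ is accepted. For $\varsigma\ge1/\delta$, the left side of (1.3) exceeds the right side by at least
$$D\big(\sqrt\delta\,\varsigma^2-\varsigma-o(\varsigma^2)\big)>0.$$

*Short step.* Here $x_4^k=X_4-D+o(D)$ and $s_4^k\sim D$. For $\varsigma\ge1/\delta$, the left side of (1.3) exceeds the right side by at least $D(\varsigma-1-o(\varsigma))>0$.

To see that $s^k$ is accepted, use $M\ge1$, (4.9) and (4.4):
$$\Phi_k-\|\hat F(X^+)\|\ge(1-o(1))\frac{H\omega(t)}t-(1+o(1))\tau_kD-O(t^{-9/4})\ge\frac{H\omega(t)}{3t}.$$
The last inequality holds because $k\ge t$ implies $\tau_kD\le H\omega(t)/(2t)$. This margin exceeds $\sigma\|s^k\|^2=O(t^{-5/2})$.

Now fix $t_0$ large enough for all the preceding estimates.

**The first $k_0$ iterations.** Put $V=\hat F(X_0)$, $d=d^{k_0}$ and $u=d/\|d\|$. For a small $b>0$ and $0\le l\le k_0$, prescribe

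$$x^{k_0-l}=X_0-(b+\dots+b^l)d,\qquad F_{k_0-l}=(1+b)^lV,$$
$$B_{k_0-l}=B_{k_0}\Big(I+\big((1+1/b)^l-1\big)uu^T\Big).$$

Substitution shows that these data form a Broyden sequence with unit steps $b^ld$ and nonsingular matrices. Each step lowers the residual norm by at least $b\|V\|$. For small $b$ this exceeds $\sigma b^2\|d\|^2$, so every step is accepted. Also $(1+b)^{k_0}\|V\|\le\|V\|+t_0^{-3}$ for small $b$.

It remains to realize these values. Consider the points $x^k+s$, where $k\ge k_0$ and $s$ is an accepted or rejected trial step with $\sigma\|s\|^2\le2$. There are finitely many for each $k$, and their heights tend to 1. Since $X_0$ has height greater than 1, some open ball $\mathcal U$ centered at $V$ contains none of their $\hat F$-images, except possibly $V$ itself.

For small $b$, all $\hat F(x^k)$ and $F_k$ with $k\le k_0$ lie in $\mathcal U$. We use the standard fact that compactly supported diffeomorphisms of a ball in $\mathbb R^4$ act transitively on finite tuples of distinct points. The derivative at one of the points can be any matrix of positive determinant. Choose such a diffeomorphism $\Xi$, supported in $\mathcal U$, with

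$$\Xi(\hat F(x^k))=F_k\quad(0\le k\le k_0),\qquad\Xi'(\hat F(x^0))=B_0\hat F'(x^0)^{-1}.$$

The last matrix has positive determinant by the choice of sign in Section 4.4.

Set $F=\Xi\circ\hat F$. Then $F'(x^0)=B_0$, and no line search decision for $k\ge k_0$ has changed. So Algorithm M-BLM generates the sequence constructed above. Since $t_j\to\infty$ and $t_{j+1}-t_j\to0$, its set of accumulation points is $\Gamma\times\{1\}$, and $\|F(x^k)\|\to1$. □

**Remark 1** In the example, $\Phi_k/\|F_k\|\to1$, so (1.4) holds. What fails is the estimate $\sum\|s^k\|^2<\infty$ in Lemma 3 of Tang, Zhou and Sun (2022), because the long steps have length of order $k^{-1/2}$. On the same mapping, their algorithm and that of Li and Fukushima converge from every starting point and every nonsingular initial matrix.

## 5 Conclusions

The global convergence theorem of Tang, Zhou and Sun does not extend to the max rule. For $n\ge4$ and $\eta_k=o(1/k)$, a constant weight on the current residual in (1.5) guarantees convergence under Assumption 1 exactly when it is positive. With memory one and nonincreasing weights, the exact condition is $\sum\tau_k/k=\infty$.

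For $M\ge2$, slowly vanishing weights such as $\tau_k=1/\log(k+3)$ are covered by neither Theorem 1 nor Theorem 3. The counterexample depends on the algorithm's parameters and uses exact arithmetic with increasingly ill-conditioned matrices. It does not treat dimensions below four, the initialization $B_0=I$, restarts, or searches along both $d^k$ and $-d^k$.

## References

Amini, K., Ahookhosh, M., & Nosratipour, H. (2014). An inexact line search approach using modified nonmonotone strategy for unconstrained optimization. *Numerical Algorithms, 66*, 49–78.

Bishop, R. L. (1975). There is more than one way to frame a curve. *American Mathematical Monthly, 82*, 246–251.

Broyden, C. G. (1965). A class of methods for solving nonlinear simultaneous equations. *Mathematics of Computation, 19*, 577–593.

Burdakov, O., & Kamandi, A. (2018). Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations. *Applied Mathematics and Computation, 338*, 421–431.

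Dai, Y.-H. (2013). A perfect example for the BFGS method. *Mathematical Programming, 138*, 501–530.

Diao, R. (2026). Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.

Griewank, A. (1986). The "global" convergence of Broyden-like methods with suitable line search. *Journal of the Australian Mathematical Society, Series B, 28*, 75–92.

Grippo, L., Lampariello, F., & Lucidi, S. (1986). A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis, 23*, 707–716.

La Cruz, W., Martínez, J. M., & Raydan, M. (2006). Spectral residual method without gradient information for solving large-scale nonlinear systems of equations. *Mathematics of Computation, 75*, 1429–1448.

Li, D. H., & Fukushima, M. (2000). A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. *Optimization Methods and Software, 13*, 181–201.

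Mascarenhas, W. F. (2014). The divergence of the BFGS and Gauss Newton methods. *Mathematical Programming, 147*, 253–276.

Palais, R. S. (1960). Extending diffeomorphisms. *Proceedings of the American Mathematical Society, 11*, 274–277.

Powell, M. J. D. (1970). A Fortran subroutine for solving systems of nonlinear algebraic equations. In P. Rabinowitz (Ed.), *Numerical methods for nonlinear algebraic equations*. Gordon and Breach.

Tang, J., Zhou, J., & Sun, Z. (2022). A derivative-free line search technique for Broyden-like method with applications to NCP, wLCP and SI. *Annals of Operations Research*. https://doi.org/10.1007/s10479-022-04796-z
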